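\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stability of a Multi-Relay Cooperative Random Access System with Multi-Packet Reception Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relays that forward the packets of random access users interfere with one another, so their queues are coupled. With Multi-Packet Reception (MPR), the resulting stability problem is usually set aside as intractable. We prove that it is undecidable. The model has saturated users divided into clusters, half-duplex relays, one destination, Rayleigh fading and an SINR threshold. For any rational threshold and rational relay transmission probability in $(0,1)$, we construct one network, with a large but fixed number of relays, whose stability no algorithm can decide from the transmission probability of a single user. The mean received powers are prescribed link by link and are not reciprocal, but the nonzero ones can be taken as close to equal as desired. The network is stable without that user and its relay, so it is also undecidable whether deploying one more relay preserves stability. The stable values of the parameter form infinitely many components, and the average delay at these values has no computable upper bound.
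\end{abstract}

\section{Introduction}

In network-level cooperation, a relay keeps the packets that failed to reach the destination and retransmits them later \cite{Sadek}. A designer who deploys several relays must first know whether their queues will be stable, since throughput and delay are evaluated under that assumption. Under random access the question is delicate. A backlogged relay lowers the service rate of the other relays, but it also lowers their arrival rate, because it interferes with the users whom they are trying to hear. This paper shows that the competition between these two effects is enough to carry out an arbitrary computation.

\subsection{Related Work}

The dominant system technique was introduced in \cite{Rao} for buffered slotted ALOHA. Recursive stability conditions for any number of queues were derived in \cite{Szp}, and MPR was treated in \cite{Naware}. Coupled queues with monotone service rates are studied in \cite{Borst}, and fixed-point equations for ALOHA with several capture receivers in \cite{Yang}. In these works the arrivals are external and do not react to the queues.

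A single relay with MPR is analyzed in \cite{Pappas}. Papadimitriou, Pappas, Traganitis and Angelakis \cite{Source} added a second relay and considered dividing the users into clusters. For the collision channel they found that each relay has its own minimum transmission probability for stability. For MPR they judged the stability analysis intractable and turned to simulation. They proposed using such results to decide how many relays to deploy. Two adaptive relays were later analyzed in \cite{Dimitriou}, and two relays with shortest-queue storage in \cite{Saxena}.

Undecidability of stability was proved in \cite{Gamarnik} for constrained walks with deterministic transitions, in \cite{GK1} for deterministic priority networks, and in \cite{GK2} for the deterministic Skorokhod problem with a given starting point. The last paper identifies two obstacles to a stochastic result: all initial states must be controlled, and the computation must survive noise forever. The closest work to ours is by Baeumer and Kresin \cite{BK}, who overcome both for Hawkes processes with signed interactions, in a dimension that grows with the simulated program. We share their overall plan, which is to use a machine that stops from every configuration, in the manner of Hooper \cite{Hooper}, and to let the scale grow faster than the noise. Stacks encoded as real numbers come from \cite{SS}, and the link between mortality and piecewise affine stability from \cite{Blondel}. Computing with the times of events is familiar from spiking networks \cite{Maass} and race logic \cite{Race}.

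\subsection{Contribution}

We prove that stability is undecidable for a clustered version of the MPR model of \cite{Source} with many relays. The network has no scheduler, priorities or routing. Every packet makes at most two hops, and all relays transmit with the same probability. The number of relays is fixed, and the input to the problem is the transmission probability of one user. Consequently, no condition that an algorithm can evaluate is both necessary and sufficient for stability, even for this one network.

The main difficulty is the rigidity of the channel. Rates depend only on which queues are empty, and they do so through a product formula in which every relay interferes with every other. Moreover, when several queues are nearly empty, the drifts involve joint idle probabilities for which no formula is available. We first remove the common interference by a change of time. We then represent numbers by the times at which queues empty, and arrange that each quantity that must be exact depends on only one nearly empty queue at a time. These signals weaken as they are passed on, and a new estimate for groups of identical relays restores them. Finally, a recursive program reads its input from one real parameter, which keeps the number of relays fixed.

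The result has three restrictions. The number of relays is very large. The parameters take exact rational values, and we make no claim about their perturbations. The powers between relays are set separately for each ordered link, as the link-dependent fading parameters of \cite{Source} permit. They are not reciprocal and do not come from positions in the plane.

Section~\ref{sec:model} describes the model. Section~\ref{sec:analysis} states the main result and develops the building blocks. Section~\ref{sec:map} constructs a piecewise linear map, and Section~\ref{sec:net} a network that iterates it. Section~\ref{sec:stab} establishes the stability and delay properties of this network, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

\subsection{Network Model}

There are $K$ relays, $K+N_0$ saturated users with $N_0\ge1$, and one destination. Time is slotted, a packet occupies one slot, and acknowledgements are immediate and reliable. The users are clustered as follows. User $j\le K$ is heard only by relay $j$ and transmits with probability $p_j\in(0,1)$. The other $N_0$ users are heard only by the destination and transmit with probability $q\in(0,1)$.

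The relays have infinite queues and no traffic of their own, and they cannot receive while transmitting. A relay stores every packet that it decodes from its user, and deletes it when the destination decodes it. A relay with a nonempty queue transmits with probability $q$. All transmission decisions are independent. Since no user is heard by two relays, the storage strategies of \cite{Source} all coincide here.

\subsection{Physical Layer Model}

Received powers are exponentially distributed and independent across links and slots. The mean is $1$ from each user to the receiver that hears it, and from each relay to the destination. The mean from relay $i$ to relay $j$ is $g_{ij}>0$. All receivers have noise power $\eta\ge0$, and they decode every packet whose SINR is at least $\gamma>0$. A transmission over a link of mean $1$, against interferers of means $g_1,g_2,\dots$, therefore succeeds with probability
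\begin{equation}\label{eq:succ}
e^{-\gamma\eta}\prod_i(1+\gamma g_i)^{-1}.
\end{equation}

\subsection{Queue Stability}

Let $Q^m$ be the vector of relay queue lengths at the start of slot $m$. It is an irreducible aperiodic Markov chain, and each coordinate changes by at most one per slot.

\begin{definition}
The network is \emph{stable} if every queue length converges in distribution to a finite random variable or, equivalently, if the chain is positive recurrent.
\end{definition}

Write $V=\max_jQ_j$. Filonov's criterion \cite[Ch.~8]{Robert} gives positive recurrence if there is a constant $c_0>0$ such that, from every state with large enough $V$, some integrable stopping time $m^*\ge1$ satisfies $\mathbb E V(Q^{m^*})-V(Q^0)\le-c_0\mathbb E m^*$. We use the following consequence.
\begin{itemize}
\item[(F)] Suppose that from every state with $V=R$ the chain reaches $\{V\le R/2\}$ within $CR$ slots, with probability tending to one uniformly as $R\to\infty$. Then the network is stable.
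\end{itemize}
Indeed, let $m^*$ be the hitting time truncated at $\lceil CR\rceil$. Then $\mathbb EV(Q^{m^*})\le R/2+o(R)$.

\section{Analysis}\label{sec:analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $q\in(0,1)$, $\gamma>0$ and $\zeta\in(0,1)$ be rational, let $\eta\ge0$, and let $\mathcal H$ be a recursively enumerable set of positive integers. There exist a network with rational $p_j$ and rational $g_{ij}\in[1-\zeta,1+\zeta]$, a distinguished relay $*$, and a computable strictly decreasing sequence of rationals $p^{(n)}\in(0,1)$ with the following properties. All parameters except $p_*$ are held fixed.
\begin{enumerate}[(a)]
\item If $p_*=p^{(n)}$ and $n\in\mathcal H$, the network is stable.
\item If $p_*=p^{(n)}$ and $n\notin\mathcal H$, the chain is transient.
\item If relay $*$ and its user are removed, the network is stable.
\end{enumerate}
\end{theorem}

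\begin{corollary}\label{cor:main}
Take $\mathcal H$ undecidable. The network constructed in the proof has the following properties.
\begin{enumerate}[(i)]
\item No algorithm decides, given a rational $p_*$, whether adding relay $*$ and its user to the stable network in (c) preserves stability.
\item The set of values of $p_*$ that give stability has infinitely many connected components.
\item No computable function of $n$ bounds the average delay of relayed packets at $p_*=p^{(n)}$ for all $n\in\mathcal H$.
\end{enumerate}
\end{corollary}

Part (i) is immediate, and (ii) holds because $\mathcal H$ and its complement are both infinite. Part (iii) is proved in Section~\ref{sec:delay}.

\subsection{Computation of Arrival and Service Rates}

Let $b_j=1$ if relay $j$ is \emph{idle}, meaning that its queue is empty, and $b_j=0$ if it is \emph{busy}. Put
\[
\psi(g)=1-q+\frac{q}{1+\gamma g},\qquad \varphi=\psi(1),\qquad H=\frac{\varphi}{1-q}>1,\qquad r_{ij}=\frac{\varphi}{\psi(g_{ij})}-1 .
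\]
By \eqref{eq:succ}, the probability of a departure from relay $j$ is $\Phi\,(1-b_j)$, where
\[
\Phi=q\,e^{-\gamma\eta}\varphi^{\,N_0-1+\sum_i(1-b_i)}
\]
does not depend on $j$. The probability of an arrival is
\[
p_je^{-\gamma\eta}(1-q)^{1-b_j}\prod_{i\ne j}\psi(g_{ij})^{1-b_i}=\Phi\,H^{b_j}\ell_j ,
\]
where
\begin{equation}\label{eq:load}
\ell_j=a_j\prod_{i\ne j}(1+r_{ij}b_i),\qquad
a_j=\frac{p_j}{qH\varphi^{N_0-1}\prod_{i\neq j}(1+r_{ij})}.
\end{equation}
We call $\ell_j$ the \emph{load} of relay $j$, $a_j$ its \emph{base load}, and $r_{ij}$ the \emph{weight} from $i$ to $j$. The weight is zero when $g_{ij}=1$, and otherwise has the sign of $g_{ij}-1$.

Fix a rational $r\in(0,1/4]$ so small that every weight in $[-r,r]$ comes from a power in $[1-\zeta,1+\zeta]$. Any rational weights in $[-r,r]$ and any positive rational base loads are then realized by rational $g_{ij}$ and $p_j$. Increasing $N_0$ makes $\bar p=\max_jp_j$ as small as we wish without changing the loads. It therefore suffices to specify weights and base loads. Note also that user $j$ is not heard at relay $i\neq j$, so
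\begin{equation}\label{eq:double}
\Pr(\text{arrivals at both $i$ and $j$})\le\bar p\,\Pr(\text{arrival at $i$}).
\end{equation}

\subsection{Sample Path Estimates}

We change time so that slot $m$ lasts $\Phi(Q^m)\in[\Phi_{\min},1]$ units, where $\Phi_{\min}>0$. From now on, ``time'' refers to this scale, and $Q(t)$ is constant during each slot.

Let $R$ bound the initial queue lengths. For each nonempty set $\mathcal G$ of relays, subtract from the increments of $\min_{j\in\mathcal G}Q_j^m$ their conditional means. This gives a martingale with increments at most $2$. Let $\Omega_R$ be the event that all these martingales are bounded in absolute value by $(R+\Phi_{\min}m)^{2/3}$ for every $m$. By Azuma's inequality,
\[
\Pr(\Omega_R^c)\le 2^{K+1}\sum_{m\ge1}\exp\big(-\tfrac18\Phi_{\min}(R+\Phi_{\min}m)^{1/3}\big)\longrightarrow0\quad(R\to\infty).
\]
All estimates on queues below are deterministic statements on $\Omega_R$, for large $R$. We write $\delta=(R+t)^{2/3}$, where $t$ is the right end of the time interval under consideration. Implied constants may depend on the fixed parameters of the network. Unless indicated, they do not depend on $R$, $t$, the initial state or $n$.

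Define
\[
I_j(s,t)=\int_s^tb_j,\qquad Z_j(s,t)=\int_s^t(\ell_j-1),\qquad Y_j(s,t)=\int_s^tb_j\big(1+(H-1)\ell_j\big).
\]
The drift of $Q_j$ per unit time is $H^{b_j}\ell_j-(1-b_j)$, so
\begin{equation}\label{eq:bal}
Q_j(t)=Q_j(s)+Z_j(s,t)+Y_j(s,t)+O(\delta).
\end{equation}
Always $I_j\le Y_j$. If $\ell_j\le2$, then also $Y_j\le2HI_j$.

\begin{lemma}\label{lem:refl}
For $s\le t$,
\begin{align}
Y_j(s,t)&=\max_{s\le u\le t}\big(-Q_j(s)-Z_j(s,u)\big)^++O(\delta),\label{eq:Y}\\
Q_j(t)&=\max\Big\{Q_j(s)+Z_j(s,t),\ \max_{s\le u\le t}Z_j(u,t)\Big\}+O(\delta),\label{eq:Q}\\
t-s-I_j(s,t)&\le Q_j(s)+H\int_s^t\ell_j+O(\delta).\label{eq:busy}
\end{align}
\end{lemma}

\begin{proof}
The lower bound in \eqref{eq:Y} follows from \eqref{eq:bal}, since $Q_j\ge0$ and $Y_j$ is nondecreasing. For the upper bound, suppose $Y_j(s,t)>0$ and apply \eqref{eq:bal} at the end $u$ of the last idle period in $[s,t]$. There $Q_j(u)\le1$ and $Y_j(s,u)=Y_j(s,t)$. Substituting \eqref{eq:Y} into \eqref{eq:bal} gives \eqref{eq:Q}. Rearranging \eqref{eq:bal} gives \eqref{eq:busy}.
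\end{proof}

\begin{remark}
If all $g_{ij}=1$, the loads are constant. Then \eqref{eq:Q} and (F) show that the network is stable when every $a_j<1$, and \eqref{eq:Q} shows that it is transient when some $a_j>1$. Theorem~\ref{thm:main} says that an arbitrarily small asymmetry destroys this simple picture.
\end{remark}

\subsection{Relays as Gates and Timers}

Fix a rational $\varepsilon\in(0,r]$ and a window of length $W$, and measure time from the start of the window. We represent a number by the time at which a relay starts or ceases to be idle.

\begin{definition}
Let $u\ge0$ and $\kappa>0$. The value $u>W$ is allowed.
\begin{itemize}
\item Relay $j$ \emph{rises at $u$ with level $\kappa$} if $I_j(0,t)=\kappa\min(t,u)+O(\delta)$ for $t\le W$.
\item It \emph{falls at $u$ with level $\kappa$} if $I_j(0,\min(u,W))=O(\delta)$ and $I_j(s,t)\ge\kappa(t-s)-O(\delta)$ for $u\le s\le t\le W$.
\item It \emph{falls exactly} at $u$ with level $\kappa$ if $I_j(0,t)=\kappa(t-u)^++O(\delta)$ for $t\le W$.
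\end{itemize}
\end{definition}

In the next two lemmas, each new relay holds $O(\delta)$ packets at the start of the window, and its weights that are not mentioned are zero. The conclusions remain true if its load is multiplied by a factor in $[0,1]$ that equals $1$ outside a set of times of measure $O(\delta)$. In Lemma~\ref{lem:amp} this factor is common to all the new relays. Put $\rho=\varepsilon/3$.

\begin{lemma}\label{lem:elem}
The following elements have weights in $[-r,r]$ and loads at most $1+\varepsilon$.
\begin{enumerate}[(a)]
\item \emph{Gate.} Let one or two relays fall with level $\kappa$, the earlier at $u$. A relay with weight $\rho$ from each and base load $a=1/(1+\rho\kappa)$ rises at $u$ with level $(1-a)/(1+(H-1)a)$.
\item \emph{Simple timer with ratio $\theta\in[0,1]$.} Let relay $i$ rise at $u$ with level $\kappa$. A relay with weight $\rho$ from $i$ and base load
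\begin{equation}\label{eq:atheta}
a=\frac{1+\theta}{1+\theta+\rho\kappa}
\end{equation}
falls exactly at $(1+\theta)u$ with level $(1-a)/(1+(H-1)a)$.
\item \emph{Full timer.} Let $i$ rise at $u$ with level $\kappa$, and let $i'$ fall exactly at $v\ge u$ with level $\kappa'$. Let $\alpha,\beta\ge0$, and let $\sigma>0$ be small enough in terms of $\alpha,\beta,\kappa,\kappa',\varepsilon$. Take base load $a=1+\beta\sigma$ and weights $\rho_1,\rho_2$ from $i,i'$ given by
\[
a(1+\rho_1\kappa)=1+\alpha\sigma,\qquad a(1+\rho_2\kappa')=1-\sigma .
\]
This relay falls with level $\sigma/(2H)$ at
\begin{equation}\label{eq:op}
v+\alpha u+\beta(v-u).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Before $u$, the load equals $a$ outside a set of measure $O(\delta)$. After $u$, it is at least $a(1+\rho b_i)$, where $i$ is the earlier input, so all increments of $Z$ are at least $-O(\delta)$. By \eqref{eq:Y}, $Y(0,t)=(1-a)\min(t,u)+O(\delta)$. Before $u$ we have $Y=(1+(H-1)a)I+O(\delta)$, and after $u$ we use $I\le Y$.

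(b) Up to $O(\delta)$, the function $Z(0,\cdot)$ has slope $\theta(1-a)$ before $u$ and slope $-(1-a)$ afterwards. Hence $Y(0,t)=(1-a)(t-(1+\theta)u)^++O(\delta)$. After $u$ the load equals $a$ outside a set of measure $O(\delta)$, which gives the level.

(c) The inputs are idle together only for time $O(\delta)$, because $i'$ is idle for time $O(\delta)$ before $u$, and $i$ is idle for time $O(\delta)$ after $u$. The product term in the load therefore contributes $O(\delta)$. Up to $O(\delta)$, the slopes of $Z(0,\cdot)$ are $\alpha\sigma$ before $u$, $\beta\sigma$ between $u$ and $v$, and $-\sigma$ after $v$. Thus $Y(0,t)=\sigma(t-v')^++O(\delta)$, where $v'$ is \eqref{eq:op}. Now use $I\le Y\le2HI$. The weights tend to $0$, and $a$ tends to $1$, as $\sigma\to0$.
\end{proof}

\subsection{Restoring the Level of a Signal}

Levels decrease along a chain of these elements. To close a loop we need an element whose output level does not depend on its input level.

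\begin{lemma}[Amplifier]\label{lem:amp}
Let a relay rise at $u$ with level $\kappa$, and let it drive $M_1$ simple timers with ratio $0$. Let each of any number of output relays have base load $1$ and weight $-r$ from each timer. If $M_1$ is large enough and $\bar p$ is small enough, in terms of $\kappa,\varepsilon,r,H$ only, then every output falls at $u$ with level $1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $X(t)$ be the number of idle timers, so that the outputs have load $(1-r)^{X}\le1$. By \eqref{eq:Q}, timers and outputs hold $O(\delta)$ packets throughout the window. Before $u$ we have $X=0$ outside a set of measure $O(\delta)$, so the outputs are idle for time $O(\delta)$.

Now fix $[s,t]\subset[u,W]$ and put $\Delta=t-s$. Outside a set of measure $O(\delta)$, all timers have the same constant load $1-\sigma<1$ on $[s,t]$. Let $\mathcal G$ be a nonempty set of timers, of which $X_{\mathcal G}$ are idle. We bound the drift of $\min_{j\in\mathcal G}Q_j$ in three cases.
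\begin{itemize}
\item If $X_{\mathcal G}=0$, it is at most the drift $-\sigma$ of any minimizing queue.
\item If $X_{\mathcal G}=1$, it is at most $H$.
\item If $X_{\mathcal G}\ge2$, it is at most $H\bar p$, by \eqref{eq:double}.
\end{itemize}
Since the minimum stays $O(\delta)$,
\[
\sigma\int_s^t\mathbf 1\{X_{\mathcal G}=0\}\le H\int_s^t\mathbf 1\{X_{\mathcal G}=1\}+H\bar p\Delta+O(\delta).
\]
Average this inequality over a random set $\mathcal G$ that contains each timer independently with probability $\nu$. The empty set has probability $(1-\nu)^{M_1}$. With $\Psi(\nu)=\int_s^t(1-\nu)^{X}$ we obtain
\[
\sigma\Psi(\nu)\le-H\nu\Psi'(\nu)+\big(\sigma(1-\nu)^{M_1}+H\bar p\big)\Delta+O(\delta).
\]
Divide by $\nu$ and integrate over $[\nu_0,r]$. Since $\Psi$ is nonincreasing and $0\le\Psi\le\Delta$,
\[
\Psi(r)\le\Big(\frac{H}{\sigma\log(r/\nu_0)}+(1-\nu_0)^{M_1}+\frac{H\bar p}{\sigma}\Big)\Delta+O(\delta).
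\]
Choose $\nu_0$, then $M_1$, then $\bar p$, so that the bracket is at most $\varepsilon/H$. By \eqref{eq:busy}, each output is busy for time at most $\varepsilon\Delta+O(\delta)$ in $[s,t]$.
\end{proof}

\section{The Map Iterated by the Relays}\label{sec:map}

For $x=(x_0,\dots,x_d)\in\mathbb R_+^{d+1}$, define the \emph{scale} $L(x)=\min_ix_i$. When it is positive, define the \emph{normalized state} $\xi(x)\in[0,1]^d$ by $\xi_i=\min\{x_i/L-1,1\}$ for $1\le i\le d$.

Call a function \emph{piecewise affine} if it is built from rational affine functions by sums, rational multiples, maxima and minima. Let $\lambda,f_1,\dots,f_d$ be piecewise affine functions of $(\xi,\theta)\in[0,1]^d\times[-1,1]$, with $1/2\le\lambda\le\Gamma$ and $0\le f_i\le\lambda$. They define a map
\begin{equation}\label{eq:G}
G(x)=L\cdot(\lambda,\ \lambda+f_1,\dots,\lambda+f_d),
\end{equation}
with $G(x)=0$ if $L=0$. This map multiplies the scale by $\lambda$ and replaces $\xi$ by $f/\lambda$. Let $G^{\rm id}$ be the map with $\lambda=1$ and $f=\xi$. It leaves $L$ and $\xi$ unchanged and fixes every vector of the form \eqref{eq:G}.

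Let $\mathcal U$ be a counter machine that, started with $n$ in its first counter and zero in the others, halts exactly when $n\in\mathcal H$ \cite{Minsky}. Let $\tau_n\in\{1,2,\dots,\infty\}$ be its number of steps, and put $\theta_n=3\cdot4^{-n-1}$.

\begin{proposition}\label{prop:map}
There are $\Gamma\ge16$, a map $G$ of the form \eqref{eq:G} and a point $\xi^*$ with the following properties.
\begin{enumerate}[(a)]
\item If $\theta=\theta_n$ with $n\in\mathcal H$, or if $\theta=-1$, then $L(G^j(x))\le C_\theta2^{-j}L(x)$ for all $x$ and $j$.
\item For every $C$ there is $C'$ such that the following holds for all $n$, with $\theta=\theta_n$. Let $L\ge C'64^n$ and $j_0\le\tau_n$. Suppose that
\[
\|y^0-L(1,1+\xi^*)\|\le CL^{2/3},\qquad \|y^{j+1}-G(y^j)\|\le CL(y^j)^{2/3}\quad(j<j_0).
\]
Then $L(y^{j+1})\ge\Gamma L(y^j)/2$ for all $j<j_0$.
\end{enumerate}
\end{proposition}

The next two subsections prove the proposition.

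\subsection{A Program That Stops from Every Configuration}

We use a variant of Hooper's recursion \cite{Hooper}. The program has a call stack, two stacks $\mathsf A$ and $\mathsf B$, and one stack for each counter of $\mathcal U$. All but the call stack hold \emph{tokens} and \emph{markers}. The \emph{count} of a stack is the number, possibly infinite, of consecutive tokens at its top. The counts of the counter stacks serve as the counters of $\mathcal U$. There is one procedure.
\begin{enumerate}
\item Push a marker on $\mathsf B$ and on each counter stack. Repeat $n$ times: push a token on the first counter stack. Put $\mathcal U$ in its initial state.
\item While the top of $\mathsf A$ is a token: pop it; make one step of $\mathcal U$, and \emph{stop} the whole program if $\mathcal U$ halts; call the procedure; push a token on $\mathsf B$.
\item While the top of $\mathsf B$ is a token: pop it; pop each counter stack whose top is a token; call the procedure; push a token on $\mathsf A$.
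\item Repeat $n$ times: pop each counter stack whose top is a token. Then pop one symbol from $\mathsf B$ and from each counter stack, and return.
\end{enumerate}
A call saves the calling line and the state of $\mathcal U$ on the call stack, and a return restores them. Every call and every return exchanges the roles of $\mathsf A$ and $\mathsf B$. The \emph{budget} of a call is the count of the caller's $\mathsf B$, which becomes the callee's $\mathsf A$.

We divide the program into steps that read only the finite control and the top symbols, and that push or pop at most one symbol per stack. One iteration of a repeat loop is one step. A \emph{configuration} consists of a control state, arbitrary infinite stack contents, and the number, at most $n$, of iterations left in the current repeat loop.

\begin{lemma}\label{lem:prog}
A call with infinite budget never returns, and it runs for at least $\tau_n$ steps. If $\tau_n<\infty$, the program stops from every configuration, within a number of steps that depends only on $n$.
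\end{lemma}

\begin{proof}
A call with finite budget $k$ makes calls with budgets $0,\dots,k-1$ in line 2 and $k-1,\dots,0$ in line 3. Its counters never exceed $n+k$, so lines 3 and 4 clear them. By induction on $k$, a call with budget $k<\tau_n$ returns with all stacks as it found them. A call with budget at least $\tau_n$ therefore simulates $\mathcal U$ correctly in line 2, and it stops at the $\tau_n$-th iteration if $\tau_n<\infty$. This proves the first claim.

Let $\tau_n<\infty$, and suppose that some run is infinite. Every call made during this run then has budget less than $\tau_n$ and restores the stacks. Let $P_0$ be the activation in progress at the start, and let $P_{j+1}$ be the one resumed when $P_j$ returns. Each $P_j$ does return. In line 2 the budgets of its calls increase by one, so that loop ends. In line 3 the budgets are finite and decrease, so that loop ends too.

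Let $k_j$ be the count of $\mathsf A$ when $P_j$ returns. Then $P_{j+1}$ resumes with count $k_j$ on its $\mathsf B$. It pushes one more token on $\mathsf A$ or $\mathsf B$, and before returning it moves all the top tokens of $\mathsf B$ to $\mathsf A$. Hence $k_{j+1}\ge k_j+1$. If $k_j\geq1$, it also makes a call with budget at least $k_j-1$. This budget eventually reaches $\tau_n$, a contradiction.

Finally, the space of configurations is compact in the product topology, and those that survive a given number of steps form a closed set. So the running time is bounded.
\end{proof}

\subsection{Encoding the Program}

Add a symbol $\infty$ that stands for infinitely many tokens. For a large integer $h$, assign to the symbols $\mathsf s$ of each stack disjoint closed rational intervals of length $1/h$ in $(0,1)$. Let $\pi_{\mathsf s}$ be the increasing affine map of $[0,1]$ onto the interval of $\mathsf s$. The point $\xi$ has the following coordinates.
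\begin{itemize}
\item One coordinate for each stack. A word $\mathsf s_1\cdots\mathsf s_k$, top first, is coded by $\pi_{\mathsf s_1}\circ\dots\circ\pi_{\mathsf s_k}(o)$, where we call $o$ the \emph{remainder}. A push applies $\pi_{\mathsf s}$ and a pop applies $\pi_{\mathsf s}^{-1}$. The symbol $\infty$ is read as a token, and popping it changes nothing.
\item One coordinate for the control state, coded by the midpoint of one of several disjoint closed intervals.
\item A loop coordinate $w$. At a repeat loop, if $w\le1/4$, the body is executed and $w$ becomes $4\max(w,\theta)$. If $w\ge1/2$, the loop ends. Every step other than a loop body sets $w$ to $0$.
\item A flag $e$, which is not used by the program.
\end{itemize}
For $\theta=\theta_n$ and initial value $w=0$, the loop coordinate takes the values $3\cdot4^{j-n-1}$ for $j=1,\dots,n$. Thus the body is executed exactly $n$ times. From any other initial value it is executed at most $n$ times.

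A \emph{cell} is a box that prescribes a control state in which the program has not stopped, the top symbols of all stacks, and one of the ranges $[0,1/4]$ and $[1/2,1]$ for $w$. The cells are disjoint and closed. On a cell $\mathcal C$, one step is given by piecewise affine functions $S_{\mathcal C,i}(\xi,\theta)$, one for each coordinate other than $e$.

Fix a rational $\iota\in(0,1/4]$ such that all symbol intervals lie in $[\iota,1-\iota]$. The \emph{core} of a cell is obtained by shrinking each symbol interval to $\pi_{\mathsf s}([\iota,1-\iota])$, the control interval to its middle half, and the range of $w$ to $[0,1/5]$ or $[2/3,1]$. Using distances in the maximum norm and a large integer $D$, put
\begin{align*}
S_i&=\min\Big\{1,\ \max_{\mathcal C}\big(S_{\mathcal C,i}-D\operatorname{dist}(\xi,\mathcal C)\big)^+\Big\},\\
\chi&=\min\big\{1,\ \max\{0,\ 4e-1,\ -\theta,\ D\operatorname{dist}(\xi,\text{cores})\}\big\}.
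\end{align*}
For large $D$ and $\theta=\theta_n$, we have $S_i=S_{\mathcal C,i}$ on each cell $\mathcal C$, and $\chi=1$ outside the cells. Set $\Gamma=16h^3$ and
\[
\lambda=\Gamma-(2\Gamma-1)(e-\tfrac12)^+,\qquad f_e=\min(\lambda,\Gamma\chi),\qquad f_i=\min(\lambda,\Gamma S_i)\quad\text{for the other coordinates}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:map}]
(a) If $\chi=1$, the next flag equals $1$. From then on $\chi=1$ and $\lambda=1/2$ forever. This settles $\theta=-1$.

Let $\theta=\theta_n$. If $\chi<1$, then $e<1/2$ and $\xi$ lies in a cell, so $\lambda=\Gamma$ and $G$ performs one exact step. Consecutive iterates with $\chi<1$ thus form a run of the program. Its initial stacks consist of the symbols that the iterates uncover, continued arbitrarily. For $n\in\mathcal H$, Lemma~\ref{lem:prog} bounds the length of this run, which proves (a).

(b) Let $\xi^*$ code the start of line 1, with the word $\infty$ on $\mathsf A$, one symbol on every other stack, all remainders equal to $1/2$, and $w=e=0$. The run from this configuration never removes the initial symbols. After $j$ steps, each word has length at most $j+1$.

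We show by induction that $\xi(y^j)$ codes the $j$-th configuration, with remainders in $[1/4,3/4]$, and that it lies in a core and has $e\le1/4$, for $j<j_0$. While this holds, $\chi=0$ and $\lambda=\Gamma$. So $L(y^{j+1})\ge\Gamma L(y^j)/2$, and $\xi(y^{j+1})$ differs from the exact successor by
\[
O(L(y^j)^{-1/3})=O((2h)^{-j}L^{-1/3}).
\]
Such an error changes a remainder by at most $h^{j+2}$ times as much, so the remainders move by $O(L^{-1/3})$ in total. The control coordinate and the flag are reset at each step. The error in $w$ is multiplied by at most $4$ in each of at most $n$ consecutive steps and is then reset, so it is $O(4^nL^{-1/3})$. The exact values of $w$ are at most $3/16$ or equal to $3/4$. For large $C'$ these bounds close the induction.
\end{proof}

\subsection{Evaluating the Map with Relays}

\begin{lemma}\label{lem:circ}
The maps $G$ and $G^{\rm id}$ are Lipschitz. There is a rational $c\ge8$ such that the following holds for every rational $\varepsilon\in(0,r]$ and $\kappa\in(0,1]$. For each of the two maps there is an acyclic circuit of gates and timers that, given relays falling at $x_0,\dots,x_d$ with level $\kappa$, produces relays falling at $L(x)$ and at $c$ times each component of the map. The parameter $\theta\in[0,1]$ enters only as the ratio of one simple timer in the circuit for $G$. If this timer is removed, the circuit evaluates $G$ for $\theta=-1$.
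\end{lemma}

\begin{proof}
A gate followed by a simple timer with ratio $0$ produces the minimum of two falling times. For falling times $u\le v$, we obtain \eqref{eq:op} from a gate on $u$, a gate and a simple timer with ratio $0$ on $v$, and a full timer. These two operations give $L$, $2L$ and $\hat x_i=\min(x_i,2L)$.

A gate on $L$ and a simple timer with ratio $\theta$ give $z=(1+\theta)L$. The level of this timer is bounded below uniformly in $\theta$, and it will only drive gates, which we design for that lower bound. If the timer is removed, it acts in \eqref{eq:load} as a permanently idle relay. It then falls at $z=0$, which is the value for $\theta=-1$.

Since $L\xi_i=\hat x_i-L$ and $L\theta=z-L$, each component $G_i$ is built from linear forms in $(L,\hat x_1,\dots,\hat x_d,z)$ by sums, multiples, maxima and minima. In particular it is Lipschitz. Differences of minima of linear forms are closed under these operations. So $G_i=P-P'$, where $P$ and $P'$ are minima of rational linear forms. Adding one linear form to both, we may assume that all coefficients are at least $2$.

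Each such form can be produced. Start with its term in $L$, which is at least $2L$ and hence at least every variable. Then add the other terms one at a time, using \eqref{eq:op} with $\beta=0$.

We have $G_i\ge L/2$ and $P'\le CL$ for some constant $C$. For a large $\beta\ge7$, common to all components, it follows that $u=(1+1/\beta)P'$ is at most $v=P$. Now \eqref{eq:op} with $\alpha=0$ gives $(1+\beta)G_i$, so we take $c=1+\beta$. The same argument, without $z$, applies to $G^{\rm id}$. These formulas do not depend on $\varepsilon$ or $\kappa$.
\end{proof}

\section{The Network}\label{sec:net}

\subsection{Construction}

The network has three \emph{clock groups} $E_k$ and three \emph{banks} $B_k$, with indices taken modulo $3$. The clock groups fill and drain in turn. A bank computes while its clock group is busy, and it is emptied while that group is idle. Bank $B_k$ evaluates the map $G^{(k)}$, which is $G$ for $k\equiv0$ and $G^{\rm id}$ otherwise.

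Choose $J$ so that $\Lambda=\frac32(1-r)^{-J}\ge4c\Gamma^2$. Then choose $M$ so large that
\begin{equation}\label{eq:M}
2\Theta H\omega\le1,\qquad\text{where }\ \omega=\Lambda(1+r)^{-M},\quad\Theta=1+H^2\Lambda^2M^2 .
\end{equation}
This implies $HM\omega\le1/100$ and $(1-r)^M\le1/8$. Finally choose a rational
\begin{equation}\label{eq:eps}
0<\varepsilon\le\min\{r,\ 1/(10\Lambda J),\ 1/(1000C_0)\},
\end{equation}
where $C_0\ge1$ is a constant from Section~\ref{sec:halting} that depends only on $H,r,\Lambda,M$.

Bank $B_k$ has four parts.
\begin{enumerate}
\item A \emph{clock reader}. This is a gate for input level $1/2$, driven by a fixed relay of $E_{k-1}$, followed by a simple timer with ratio $0$.
\item For each $i=0,\dots,d$, an \emph{output gate} and a \emph{register}. The output gate is designed for input level $1/2$. Its inputs are the same clock relay and the $i$-th amplifier output of part 4. The register is a full timer with $\alpha=1/c$ and $\beta=0$, driven by the output gate and the clock reader. All registers use the same rational value $\sigma=\sigma_0\le1/2$, and we put $\kappa_0=\sigma_0/(2H)$.
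\item The circuit of Lemma~\ref{lem:circ} for $G^{(k)}$ and input level $\kappa_0$. Its inputs are the registers of $B_{k-1}$.
\item A gate and an amplifier after each output of that circuit. The amplifier for $cG^{(k)}_i$ has one output. The amplifier for $L$ has $J$ outputs, called the \emph{feedback relays}.
\end{enumerate}
The parameters of parts 1 and 2 do not depend on parts 3 and 4, so these choices are not circular. In addition, every relay of $B_k$ has weight $-r$ from every relay of $E_k$. Its load therefore satisfies
\begin{equation}\label{eq:bank}
\ell\le(1+\varepsilon)(1-r)^{\#\{\text{idle relays of }E_k\}} .
\end{equation}

The group $E_k$ consists of $M$ relays with base load $\omega$. Each has weight $r$ from every relay of $E_{k+1}$ and weight $-r$ from every feedback relay of $B_k$. Their common load is always at most $\Lambda$. It is at most $\omega$ when all of $E_{k+1}$ is busy. When all of $E_{k+1}$ is idle, it lies in $[3/2,\Lambda]$. In that case it equals $\Lambda$ if all feedback relays are busy, and $3/2$ if all are idle.

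All other weights are zero. Relay $*$ is the timer of ratio $\theta$ in $B_0$. We take $N_0$ so large that $\bar p<1$ and Lemma~\ref{lem:amp} applies, for all $\theta\in[0,1]$. By \eqref{eq:load} and \eqref{eq:atheta}, varying $\theta$ changes only $p_*$, which is a strictly increasing rational function of $\theta$. We let $p^{(n)}$ be its value at $\theta_n$.

\subsection{The Clock}

Call the clock \emph{aligned} if the queues within each group differ by $O(\delta)$. Relays in one group have the same $Z$. Hence, by \eqref{eq:Q}, a clock that is aligned at some time stays aligned at all later times, with a single implied constant. We then speak of the content of a group.

\begin{lemma}\label{lem:clock}
Let the clock be aligned at time $s$. Suppose that $E_{k+1}$ has content $O(\delta)$ and $E_{k-1}$ has content $y$. Let $s+T$ be the first time from $s$ on at which a relay of $E_{k-1}$ is idle. The following hold on $[s,s+T]$, whatever the state of the banks.
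\begin{enumerate}[(a)]
\item The content of $E_{k+1}$ stays $O(\delta)$. In any subinterval of length $\Delta$, all its relays are simultaneously idle for time at least $0.99\Delta-O(\delta)$.
\item The relays of $E_k$ are idle for time $O(\delta)$. Their content grows by $Z(s,s+T)+O(\delta)$, which lies between $0.4T-O(\delta)$ and $\Lambda T+O(\delta)$.
\item We have $y-O(\delta)\le T\le y/0.99+O(\delta)$, and $E_{k-1}$ ends with content $O(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All of $E_{k-1}=E_{k+2}$ is busy, so the load of $E_{k+1}$ is at most $\omega$. Then (a) follows from \eqref{eq:Q}, \eqref{eq:busy} and $HM\omega\le1/100$. By (a), the value of $Z$ for $E_k$ over a subinterval is at least $0.485\Delta-O(\delta)$. This gives (b) by \eqref{eq:Y} and \eqref{eq:bal}. By (b), the load of $E_{k-1}$ is at most $\omega$ outside a set of measure $O(\delta)$. So $E_{k-1}$ drains at a rate between $0.99$ and $1$, which gives (c).
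\end{proof}

If $E_k$ also has content $O(\delta)$ at time $s$, we call this interval \emph{phase $k$} and write it as $[s_k,s_{k+1}]$, with length $T_k$. By Lemma~\ref{lem:clock}, phase $k+1$ starts when phase $k$ ends. The implied constants do not grow with $k$. Indeed, a group that has just drained is bounded by the alignment constant, and in the following phase its load is below $1$.

Call phase $k$ \emph{long} if $T_k\ge(R+s_k)^{3/4}$. Then $\delta=o(T_k)$ up to time $s_{k+3}$, uniformly as $R\to\infty$, and
\begin{equation}\label{eq:ratio}
T_j/3\le T_{j+1}\le2\Lambda T_j\qquad(j=k,k+1).
\end{equation}

By \eqref{eq:bank} and Lemma~\ref{lem:clock}(a), every relay of $B_{k+1}$ satisfies
\begin{equation}\label{eq:reset}
Z(s,t)\le-(t-s)/2+O(\delta)\qquad\text{for }[s,t]\text{ within phase }k .
\end{equation}
If such a relay starts phase $k$ with at most $T_k/2$ packets, then by \eqref{eq:Q} it ends the phase with $O(\delta)$ packets. The implied constant depends only on those of the clock. We then say that the bank is \emph{cleared} at $s_{k+1}$.

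\subsection{One Step of the Computation}

The \emph{window} of $B_k$ consists of phases $k$ and $k+1$. In it, the relays of $E_k$ are idle for time $O(\delta)$, so the weights from $E_k$ do not affect Lemmas~\ref{lem:elem} and~\ref{lem:amp}. Each relay of $E_{k-1}$ falls at $T_k$ with level $1/2$. Let $x^{k+1}$ be the vector of register contents of $B_k$ at time $s_{k+1}$, divided by $\sigma_0$, and put $L_k=L(x^k)$.

\begin{lemma}\label{lem:step}
Let phase $k$ be long, and let $B_k$ be cleared at $s_k$.
\begin{enumerate}[(a)]
\item In the window of $B_{k+1}$, the registers of $B_k$ fall at the times $x^{k+1}_i\le T_{k+1}$ with level $\kappa_0$. The bank $B_k$ is cleared again at $s_{k+3}$. The implied constants do not depend on how the registers of $B_{k-1}$ behave.
\item If the registers of $B_{k-1}$ fall at the times $x^k_i\le T_k$ with level $\kappa_0$, then
\begin{gather}
x_i^{k+1}=\min\{G_i^{(k)}(x^k),\ T_k/c\}+O(\delta),\label{eq:xrec}\\
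\Lambda L_k/2\le T_{k+1}\le\tfrac23T_k+2\Lambda L_k.\label{eq:Trec}
\end{gather}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The clock reader falls exactly at $T_k$. Consider an output gate, with base load $a$ and level $\kappa=(1-a)/(1+(H-1)a)$. Let $I$ be its idle time in phase $k$. Its load is at least $a$ outside a set of measure $O(\delta)$, so \eqref{eq:Y} gives $I\le\kappa T_k+O(\delta)$. In phase $k+1$ its clock input alone ensures that it is idle for time only $O(\delta)$.

The register has base load $1$ and weight $\sigma_0/(c\kappa)$ from this gate. Therefore
\begin{equation}\label{eq:reg}
x_i^{k+1}=I/(c\kappa)+O(\delta)\le T_k/c+O(\delta)\le T_{k+1},
\end{equation}
where the last step uses \eqref{eq:ratio} and $c\ge8$. In phase $k+1$ the function $Z$ of the register has slope $-\sigma_0$, up to $O(\delta)$. In phase $k+2$ it satisfies \eqref{eq:reset}. By \eqref{eq:Y} and $I_j\le Y_j\le2HI_j$, the register falls at $x^{k+1}_i$ with level $\kappa_0$.

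At $s_{k+2}$, every relay of $B_k$ holds at most $\varepsilon(T_k+T_{k+1})+O(\delta)\le12\varepsilon T_{k+2}+O(\delta)\le T_{k+2}/2$ packets. So the bank is cleared at $s_{k+3}$.

(b) By Lemmas~\ref{lem:elem}, \ref{lem:amp} and~\ref{lem:circ}, the $i$-th output gate rises at $\min\{cG_i^{(k)}(x^k),T_k\}$. Together with \eqref{eq:reg}, this gives \eqref{eq:xrec}.

The feedback relays fall at $L_k$ with level $1-\varepsilon$. Up to $O(\delta)$, the integral of the load of $E_k$ over the first $L_k$ units of phase $k$ thus lies between $0.99\Lambda L_k$ and $\Lambda L_k$. Over the rest of the phase it lies between $1.485(T_k-L_k)$ and $(3/2+\Lambda J\varepsilon)(T_k-L_k)$. Hence the content of $E_k$ at $s_{k+1}$ lies between $\Lambda L_k/2+0.4T_k-O(\delta)$ and $\Lambda L_k+0.6T_k+O(\delta)$. Lemma~\ref{lem:clock}(c) now gives \eqref{eq:Trec}.
\end{proof}

Suppose that part (b) applies in both phases $k-1$ and $k$. Then $L_k\le\Gamma L_{k-1}+O(\delta)$, and by the choice of $\Lambda$,
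\[
cG_i^{(k)}(x^k)\le2c\Gamma L_k\le\Lambda L_{k-1}/2+O(\delta)\le T_k+O(\delta).
\]
The truncation in \eqref{eq:xrec} is then inactive, so
\begin{equation}\label{eq:iter}
x^{k+1}=G^{(k)}(x^k)+O(\delta).
\end{equation}

\section{Stability and Delay of the Network}\label{sec:stab}

\subsection{Stability When the Machine Halts or the Relay Is Absent}\label{sec:halting}

We prove parts (a) and (c) of Theorem~\ref{thm:main} by verifying (F). Start from an arbitrary state with $V=R$. The clock need not be aligned, and the banks may hold anything.

\emph{Step 1: every clock group is often idle.} Let $U_k$ be the time in $[0,t]$ during which some relay of $E_k$ is idle, and let $U'_k$ be the time during which some relay of $E_k$ is busy. Up to $O(\delta)$,
\[
U'_{k-1}\le M(R+H\omega t+H\Lambda U_k),\qquad U_{k+1}\le MU'_{k-1},\qquad t-U_k\le R+H\omega t+H\Lambda U_{k+1}.
\]
The first and third inequalities follow from \eqref{eq:busy}. The second follows from \eqref{eq:Y}, because the load of $E_{k+1}$ exceeds $1$ whenever all of $E_{k-1}$ is idle. Combining them gives $t\le\Theta(U_k+R+H\omega t)+O(\delta)$. By \eqref{eq:M},
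\[
U_k\ge t/(2\Theta)-R-O(\delta).
\]
At time $t_1=2\Theta(2M+1/r+2)R$ we therefore have $U_k\ge(2M+1/r)R$ for each $k$.

\emph{Step 2: the initial state is forgotten.} By time $t_1$, some relay of $E_k$ has been idle for time at least $2R$. By \eqref{eq:Y}, the common function $Z(0,\cdot)$ of the group has fallen below $-R$. For $t\ge t_1$, the second term of \eqref{eq:Q} with $s=0$ is then the larger one for every relay of the group. So the clock is aligned from $t_1$ on.

For a relay of $B_k$, \eqref{eq:bank} gives $Z(0,t)\le\varepsilon t-rU_k\le\varepsilon t-R$ when $t\ge t_1$. By \eqref{eq:Q},
\begin{equation}\label{eq:small}
Q_j(t)\le\varepsilon t+O(\delta)\qquad\text{for all bank relays and all }t\ge t_1.
\end{equation}

\emph{Step 3: the computation starts.} Let $t_2$ be the first time from $t_1$ on at which some clock relay is idle, say in $E_{k+1}$. Between $t_1$ and $t_2$ all clock loads are at most $\omega$. Suppose that some clock queue exceeds $R/2$ at $t_2$. Then Lemma~\ref{lem:clock} applies from $t_2$. It ends with content at least $R/6$ in $E_k$ and $O(\delta)$ in the other groups. Thus phase $k_0=k+1$ starts at that time, and $T_{k_0+j}\ge R/(7\cdot3^j)$ for any fixed $j$ and large $R$. These phases are long.

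A clock queue holds at most $R+\Lambda t+O(\delta)$ packets at time $t$. Each of the intervals just described lasts at most twice the content of a clock group at its start, plus $O(\delta)$. Hence $t_2$, and also $s_{k_0+3}$ when it is defined, are at most $C_0R$, where $C_0$ depends only on $H,r,\Lambda,M$. This is the constant used in \eqref{eq:eps}. By \eqref{eq:small}, the bank queues are at most $R/1000+O(\delta)$ from $t_1$ until these times.

If no clock queue exceeds $R/2$ at $t_2$, then $V\le R/2$ at $t_2$, as required. Otherwise, each bank is cleared during one of the first three phases, whose lengths are at least $R/63$. By Lemma~\ref{lem:step}, relations \eqref{eq:Trec} and \eqref{eq:iter} then hold from $k=k_0+3$ on, for any fixed number of phases.

\emph{Step 4: the queues shrink.} In this step the constants may depend on $n$. Over a fixed number of phases $\delta=o(R)$, and the maps are Lipschitz. So $x^k$ follows an exact orbit up to $o(R)$, and this orbit applies $G$ once in every three phases. By Proposition~\ref{prop:map}(a),
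\[
L_{k_0+j}\le C2^{-j/3}R+o(R)\qquad(j\ge3).
\]
Then \eqref{eq:Trec} gives $T_{k_0+j}\le C'(0.8)^jR+o(R)$, with $C'$ independent of $j$. At time $s_k$, the clock queues are at most $T_k+O(\delta)$ and the bank queues are at most $12\varepsilon T_k+O(\delta)$. For a large fixed $j$ we conclude that $V\le R/2$ at time $s_{k_0+j}=O(R)$.

This takes $O(R)$ slots, because $\Phi\ge\Phi_{\min}$. Since $\Pr(\Omega_R)\to1$, condition (F) holds. \hfill$\square$

\subsection{Instability When the Machine Does Not Halt}\label{sec:nonhalting}

Let $\theta=\theta_n$, let $R$ be a large enough integer multiple of $64^n$, and put $L=R/(4c\Gamma)$. Consider the following \emph{prepared state}. Each relay of $E_0$ holds $R$ packets. The registers of $B_0$ hold the integer parts of the coordinates of $\sigma_0L(1,1+\xi^*)$. All other queues are empty.

The clock is aligned, and phase $1$ starts at time $0$, with $T_1\ge R-O(\delta)$. Exactly as in Lemma~\ref{lem:step}(a), the registers of $B_0$ fall at the times $x^1=L(1,1+\xi^*)+O(1)$. Each bank is cleared at the start of its next window. The truncation in \eqref{eq:xrec} is inactive for $k=1$, by the choice of $L$.

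We claim that, for $\tau_n$ applications of $G$, all phases are long, \eqref{eq:Trec} and \eqref{eq:iter} hold, and
\begin{equation}\label{eq:grow}
L_{k+1}\ge0.9L_k,\qquad L_{k+3}\ge7L_k .
\end{equation}
We argue by induction. Suppose that the claim holds up to phase $k$. By \eqref{eq:Trec} and the first inequality in \eqref{eq:grow}, the ratio $T_k/L_k$ is bounded above by a constant. It is also bounded below, since $T_k\ge\Lambda L_{k-1}/2$ and $L_k\le\Gamma L_{k-1}+O(\delta)$. By the geometric growth in \eqref{eq:grow}, $R+s_k=O(L_k)$. Hence phase $k$ is long, and Lemma~\ref{lem:step} applies with $\delta=O(L_k^{2/3})$. None of these constants depends on $k$ or $n$.

Since $G^{\rm id}$ fixes $L(1,1+\xi^*)$ and the image of $G$, the vectors $y^j=x^{3j+3}$ constructed so far satisfy the hypotheses of Proposition~\ref{prop:map}(b). So the scale grows by a factor of at least $\Gamma/2-o(1)\ge 8-o(1)$ when $G$ is applied. It changes by a factor $1+o(1)$ when $G^{\rm id}$ is applied. This extends \eqref{eq:grow} and proves the claim.

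In the first half of phase $k$, the group $E_{k-1}$ has content at least $T_k/6$. In the second half, the same is true of $E_k$. Therefore, on $\Omega_R$ and throughout these phases,
\begin{equation}\label{eq:linear}
V(t)\ge c_1(R+t)
\end{equation}
for a constant $c_1>0$. If $n\notin\mathcal H$, then $\tau_n=\infty$ and \eqref{eq:linear} holds for all $t$. With positive probability the chain never reaches the empty state. Being irreducible, it is transient. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Average Per Packet Delay}\label{sec:delay}

It remains to prove Corollary~\ref{cor:main}(iii). Let $n\in\mathcal H$, and let $\mu_n$ be the stationary mean of $V$. At most $K$ packets enter the relays per slot. By Little's law, the average delay of relayed packets is at least $\mu_n/K$. We may assume that $\mu_n$ is finite.

Take $R=C_264^n$, with $C_2$ so large that Section~\ref{sec:nonhalting} applies and $\Pr(\Omega_R)\ge1/2$. By \eqref{eq:grow}, the phases covered there last for time at least $2^{\tau_n}$, and hence for at least $2^{\tau_n}$ slots. Starting from the prepared state, \eqref{eq:linear} thus gives $V\ge c_1\Phi_{\min}2^{\tau_n}$ in slot $2^{\tau_n}$, with probability at least $1/2$.

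In any state, each of the following has probability at least some $c_2>0$ that does not depend on $n$: no change, a single arrival at a given relay, and a single departure from a given busy relay. Put $m=K(\lceil2\mu_n\rceil+R)$. From any state with $V\le2\mu_n$, the chain is in the prepared state after exactly $m$ slots with probability at least $c_2^m$. These starting states have stationary probability at least $1/2$. Evaluating the stationary mean in slot $m+2^{\tau_n}$, we get
\[
\mu_n\ge\tfrac14\,c_2^m\,c_1\Phi_{\min}2^{\tau_n}.
\]
Taking logarithms gives $\tau_n\le C(\mu_n+64^n)$, with $C$ independent of $n$. A computable bound on the delay would therefore give a computable bound on $\tau_n$ for $n\in\mathcal H$. This would make $\mathcal H$ decidable. \hfill$\square$

\section{Conclusions}\label{sec:concl}

We showed that stability of cooperative random access with MPR is undecidable for a large fixed number of half-duplex relays, when the powers between relays may be chosen link by link. This holds for every rational SINR threshold and rational relay transmission probability in $(0,1)$, and with nonzero mean powers that are arbitrarily close to equal. In the same setting, no algorithm can tell whether one more relay preserves stability, and no computable function bounds the delay of the stable systems.

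Exact stability criteria must therefore rely on further structure, such as few relays or symmetric links. Three questions remain open. The first is how few relays suffice for undecidability. The second is whether it persists for reciprocal links or for powers determined by positions in the plane. The third is whether stability becomes decidable once arbitrarily small perturbations of all the parameters are allowed.

\end{document}
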